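# When Does Exploration Control Estimation? Two Thresholds for the Decision-Estimation Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bandits with a convex reward class, Chen et al. (2024) bound the sample complexity from both sides using two quantities: the Decision-Estimation Coefficient (DEC), for exploration, and the fractional covering number, for estimation. We ask how much of the second is already determined by the first, and find two thresholds. Suppose that the DEC predicts regret $T^\alpha$. If $\alpha\le1/3$, the fractional covering number at accuracy $\Delta$ is at most $10/\Delta$. For every $\alpha>1/3$ it can be arbitrarily large. A weaker form of control lasts much longer. If $\alpha<3/5$, the class can be learned online with full information, against any adversary, at a rate that depends only on the bound on the DEC. A bandit version of isotonic regression shows that this fails for every $\alpha>3/5$.

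## 1 Introduction

A bandit learner must find decisions that are informative for their cost, and it must collect enough information to name a good decision. For a convex class $\mathcal H$ of reward functions, Chen et al. (2024) show that these two tasks account for the number of rounds $T^\star(\Delta)$ needed to reach average regret $\Delta$:

$$\max\{T^{\rm DEC}(\Delta),\ \log \mathsf N_{\rm frac}(2\Delta)\}\ \lesssim\ T^\star(\Delta)\ \lesssim\ T^{\rm DEC}(\Delta)\cdot\log \mathsf N_{\rm frac}(\Delta/2).\tag{1}$$

This holds up to logarithmic factors, under a growth condition. Here $T^{\rm DEC}$ is the sample complexity predicted by the DEC, and $\mathsf N_{\rm frac}$ is the fractional covering number.

The strongest conceivable improvement of (1) would remove $\mathsf N_{\rm frac}$, replacing it by some function of the DEC at all scales. There is a reason to expect the two quantities to be related. In a bandit problem the only signal is the reward. A cheap arm whose reward is sensitive to the model is therefore a very good arm for some nearby model, and in a convex class that model is often present. So the arms that help exploration tend to create new exploration problems. We determine how far this effect goes.

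### 1.1 Contributions

Consider all convex classes with $\mathsf{dec}_\varepsilon\le C\varepsilon^{2(1-\alpha)}$, for which the DEC predicts regret $T\cdot\mathsf{dec}_{1/\sqrt T}\lesssim T^\alpha$. The table records whether this bound alone guarantees learning. "Yes" holds for every $C$, and "no" for a suitable $C$.

| Predicted regret $T^\alpha$ | Stochastic, bandit feedback | Adversarial, full information |
|---|---|---|
| $\alpha\le 1/3$ | yes | yes |
| $1/3<\alpha<3/5$ | no | yes |
| $\alpha>3/5$ | no | no |

**The threshold $3/5$ (Section 3).** Our main result converts hardness of online learning into a lower bound on the DEC. The DEC concerns one round, a fixed model and scalar feedback. Even so, decay faster than $\varepsilon^{4/5}$ excludes every obstruction to online learning, whatever the number of arms or the dimension. The exponent is optimal.

**The threshold $1/3$ (Section 4).** Decay at the rate $\varepsilon^{4/3}$ makes the estimation term in (1) logarithmic in $1/\Delta$. For any smaller exponent, the bound on the DEC gives no finite bound on $T^\star$.

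### 1.2 Preliminaries

A *convex class* is a convex set $\mathcal H$ of functions $\Pi\to[0,1]$ that is totally bounded in the supremum norm. This includes every convex set of such functions on a finite $\Pi$, and it lets us apply the minimax theorem after passing to a finite net. Write

$$V(h)=\sup_\pi h(\pi),\qquad g_h(\pi)=V(h)-h(\pi).$$

The function $V$ is convex, $1$-Lipschitz and $[0,1]$-valued. Random elements of $\mathcal H$ always take finitely many values.

## 2 Bandit Learning and Online Learning

### 2.1 Stochastic bandits

The learner plays $\pi_t$ and observes a sample from $\mathcal N(h(\pi_t),1)$, where $h\in\mathcal H$ is unknown. Let $T^\star(\mathcal H,\Delta)$ be the least $T$ at which the minimax value of $\mathbb E\sum_{t\le T}g_h(\pi_t)$ is at most $\Delta T$. For a convex class, the complexity measures of Chen et al. (2024) are

$$\mathsf{dec}_\varepsilon(\mathcal H)=\sup_{\bar h\in\mathcal H}\ \inf_{p}\ \sup_{h\in\mathcal H}\big\{\mathbb E_p\,g_h\ :\ \mathbb E_p(h-\bar h)^2\le\varepsilon^2\big\},\qquad \mathsf N_{\rm frac}(\mathcal H,\Delta)=\inf_p\sup_{h\in\mathcal H}\frac1{p(g_h\le\Delta)},$$

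where $p$ ranges over distributions on $\Pi$. We call $h$ *feasible* if it satisfies the constraint in the DEC. The quantity $T^{\rm DEC}(\Delta)$ is $\inf\{\varepsilon^{-2}:\mathsf{dec}_\varepsilon\le\Delta\}$. Chen et al. also prove that

$$\log\mathsf N_{\rm frac}(\mathcal H,2\Delta)-2\ \le\ T^\star(\mathcal H,\Delta)\ \le\ \widetilde O\big(\mathsf N_{\rm frac}(\mathcal H,\Delta/2)/\Delta^2\big).\tag{2}$$

### 2.2 Online learning with full information

In each round the learner chooses a distribution $p_t$ and then sees an arbitrary $h_t\in\mathcal H$ in full. Let $\mathrm{Reg}^{\rm full}(\mathcal H,T)$ be the minimax value of $\sup_\pi\sum_th_t(\pi)-\sum_t\mathbb E_{p_t}h_t$. The minimax theorem gives, as in Abernethy et al. (2009),

$$\mathrm{Reg}^{\rm full}(\mathcal H,T)=\sup_{X_1,\dots,X_T}\mathbb E\Big[\sup_\pi\sum_tX_t(\pi)-\sum_tV\big(\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\Big].\tag{3}$$

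The supremum is over $\mathcal H$-valued processes, with natural filtration $(\mathcal F_t)$.

For a convex class, exponential weights started from a fractional cover has regret at most $\Delta T+\sqrt{T\log\mathsf N_{\rm frac}(\mathcal H,\Delta)}$. Hardness of online learning is thus one source of the estimation term in (1).

Given $d:(0,1]\to\mathbb R_+$, let $\mathfrak H(d)$ consist of all convex classes, on all decision spaces, with $\mathsf{dec}_\varepsilon\le d(\varepsilon)$ for every $\varepsilon$. We say that:

- $d$ *certifies bandit learnability* if $\sup_{\mathcal H\in\mathfrak H(d)}T^\star(\mathcal H,\Delta)<\infty$ for every $\Delta>0$;
- $d$ *certifies online learnability* if $\sup_{\mathcal H\in\mathfrak H(d)}\mathrm{Reg}^{\rm full}(\mathcal H,T)=o(T)$.

### 2.3 Background on the estimation term

**Bounds based on the DEC.** The upper bounds of Foster et al. (2021, 2023) involve the complexity of estimating the model. For convex classes, Foster et al. (2022) reduce this to $\log|\Pi|$, and Chen et al. (2024) to $\log\mathsf N_{\rm frac}$. Related factors appear for statistical queries and local privacy (Feldman, 2017; Chen and Rakhlin, 2025). In offline bandits with convex classes, a factor $\log|\Pi|$ is known to be necessary (arXiv:2612.44285). We know of no earlier result in which the decay rate of the DEC bounds the covering number or the online regret uniformly over convex classes.

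**Learnability.** Hanneke and Wang (2024) show that the query complexity of a general class can lie anywhere between $\log\mathsf N_{\rm frac}$ and $\mathsf N_{\rm frac}$. Hanneke and Wang (2026) characterize adversarial bandit learnability by the same quantity for the convex hull. Online learnability is usually described through trees (Littlestone, 1988; Rakhlin et al., 2015).

**Additional related work.** Our use of Ramsey's theorem followed by averaging comes from Brunel and Sucheston (1975). Alon et al. (2019) use Ramsey's theorem to relate online learning to privacy. The choice of a predictable time scale in Appendix B.3 follows an idea of Drucker (2013). Suboptimal arms that encode the model appear in Amin et al. (2011).

## 3 A General Lower Bound on the DEC

**Theorem 1.** *If $d(\varepsilon)=o(\varepsilon^{4/5})$ as $\varepsilon\to0$, then $d$ certifies online learnability.*

This covers the parametric case $d(\varepsilon)=C\varepsilon$. The proof uses compactness, so it gives no explicit rate. Until the proof is complete, fix $d(\varepsilon)=o(\varepsilon^{4/5})$.

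**Background: what must be ruled out.** By (3), online learning is hard only if averages of the adversary's realized functions have larger value than averages of their predictions. We interpolate between these two kinds of average in many small steps. Each step is hard to detect with bandit feedback, so the DEC bounds the value it can gain.

### 3.1 Hiding a spike

We use the DEC in a Bayesian form, close to the information ratio of Russo and Van Roy (2016).

**Lemma 2.** *There is a nonincreasing function $D(\gamma)=o(\gamma^{-2/3})$ such that, for every $\mathcal H\in\mathfrak H(d)$, every random $X\in\mathcal H$ and every $\gamma>0$,*

$$\mathbb E\,V(X)\le\sup_\pi\big\{\mathbb EX(\pi)+\gamma\operatorname{Var}X(\pi)\big\}+D(\gamma).$$

The proof is in Appendix A. Put $e_n=\inf_\gamma\{\gamma/n+D(\gamma)\}$. Then $e_n\to0$, and

$$\mathbb E\,V(X)\le V(\mathbb EX)+e_n\qquad\text{whenever }\sup_\pi\operatorname{Var}X(\pi)\le1/n.\tag{4}$$

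A *tilt* is a random variable with values in $[0,2]$ and mean one. The next lemma says that if tilting a mixture cannot raise its value, then concentrating a small weight $\zeta$ on a random component cannot raise it much.

**Lemma 3 (Spike lemma).** *Let $Z_1,\dots,Z_m$ be independent random elements of $\mathcal H\in\mathfrak H(d)$. Suppose $\sum_jb_j=1$ and $0<\zeta\le\beta\le\min_jb_j$. Then*

$$\mathbb E\,V\Big(\sum_j\big[(b_j-\zeta)\mathbb EZ_j+\zeta Z_j\big]\Big)\le\sup_{\rho}V\Big(\sum_jb_j\,\mathbb E[\rho_jZ_j]\Big)+D(\beta/\zeta^2),$$

*where each $\rho_j$ ranges over tilts that are functions of $Z_j$.*

*Proof.* Apply Lemma 2 with $\gamma=\beta/\zeta^2$ to the element $X$ on the left. For a given $\pi$, take $\rho_j=1+Z_j(\pi)-\mathbb EZ_j(\pi)$. Then

$$\mathbb EX(\pi)+\gamma\operatorname{Var}X(\pi)\le\sum_jb_j\big(\mathbb EZ_j(\pi)+\operatorname{Var}Z_j(\pi)\big)=\sum_jb_j\,\mathbb E[\rho_jZ_j(\pi)].\qquad\square$$

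### 3.2 From an adversary to a functional on paths

Suppose that Theorem 1 fails for $d$. By (3), there is $\Delta>0$ such that, for arbitrarily large $T$, some class in $\mathfrak H(d)$ carries a process and a random arm $\pi^\star$ with

$$\sum_{t\le T}\mathbb E\big[X_t(\pi^\star)-V(\mathbb E[X_t\mid\mathcal F_{t-1}])\big]\ge2\Delta T.$$

At least $\Delta T$ summands are at least $\Delta$. Keep those times, with their $\sigma$-algebras, and renumber them. By Jensen's inequality we obtain adapted processes of every length $N$ such that

$$\mathbb EX_s(\pi^\star)\ge\mathbb E\,V(\mathbb E[X_s\mid\mathcal F_t])+\Delta\qquad\text{for all }t<s.\tag{5}$$

This property passes to subsequences.

**Configurations.** A *configuration* $w$ is a finitely supported probability vector on pairs of positive integers $(t,s)$ with $t\le s$. A pair is *realized* if $t=s$ and *predicted* if $t<s$. For $N$ large enough, $w$ defines a random element of the class,

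$$h_w=\sum_{t\le s}w_{ts}\,\mathbb E[X_s\mid\mathcal F_t].$$

A *relabeling* of $w$ applies a strictly increasing map to the indices that $w$ uses. We can choose the processes, along a sequence $N\to\infty$, so that

$$\Phi(w)=\lim_N\mathbb E\,V(h_w),\qquad\Phi_2(w)=\lim_N\mathbb E\big[V(h_w)^2\big]$$

exist for every $w$ and are invariant under relabeling.

To see this, fix $N$ and start from a much longer process. Each increasing $r$-tuple of times defines the two expectations as functions on a fixed simplex of weights. These functions are bounded and $2$-Lipschitz in $\ell_1$, so finitely many colors describe them to accuracy $1/N$. Ramsey's theorem gives $N$ times on which, for each $r\le N$, all $r$-tuples have the same color. The Arzelà–Ascoli theorem and a diagonal argument give the limits.

Both limits are convex in $w$, and $\Phi$ is $1$-Lipschitz in $\ell_1$. In particular:

> **(S)** Averaging relabelings of a configuration increases neither $\Phi$ nor $\Phi_2$.

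**Paths.** A *path* $z$ is a polygonal line starting at $(0,0)$. Its edges have widths $b_1,\dots,b_m\ge0$ summing to one, and slopes $a_1,\dots,a_m\in[0,1]$.

A configuration *refines* $z$ if its indices can be divided into intervals $J_1<\dots<J_m$ such that each of its pairs lies within one interval, and the pairs in $J_j$ have total weight $b_j$ and realized weight $a_jb_j$. Define

$$F(z)=\inf\{\Phi(w):w\text{ refines }z\}.$$

Two paths matter most.

- The single edge from $(0,0)$ to $(1,x)$ allows realized and predicted pairs in any order. Write $\varphi(x)$ for its value.
- The path $\Lambda_x$ through $(0,0),(x,x),(1,x)$ puts all realized pairs first.

We also need a sampled version of $F$. *Slot* $i$ consists of the realized pair $(2i,2i)$ and the predicted pair $(2i-1,2i)$. Assign $n$ consecutive slots to each edge of $z$, in order. Independently in each slot of edge $j$, put weight $b_j/n$ on the realized pair with probability $a_j$, and on the predicted pair otherwise. Let $U_n(z)$ be the expectation of $\Phi$ at this random configuration.

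**Lemma 4.**

1. *Deleting an interior vertex does not increase $F$. Dividing a one-edge path into equal edges does not change $F$.*
2. *For a fixed number of edges, $F$ is convex and continuous in the list of vertices.*
3. *$U_n(z)\le F(z)+e_n$ for every path with positive widths.*
4. *$\varphi(1)\ge\varphi(0)+\Delta$.*

### 3.3 Moving and creating realized weight

We apply the spike lemma in two ways. The first conditions on the entire process and places spikes at random times. The second conditions only on the past, and uses a random continuation as the spike. Lemma 4 and both propositions are proved in Appendix B.

**Proposition 5 (Moving weight).** *Let $z$ have widths $b_j\ge\beta\ge\zeta>0$ and slopes $a_j$. Choose numbers $\xi_j$ with $a_j\pm\xi_j\in[0,1]$. Let $z'$ have the same endpoints as $z$, and let its $j$-th interior vertex be the midpoint of the $j$-th edge of $z$ plus $(0,\zeta\xi_j/2)$. Then*

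$$F(z')\le F(z)+D(\beta/\zeta^2).$$

**Proposition 6 (Creating weight).** *If $0<\zeta\le\beta=\min\{x,1-x\}$, then*

$$\varphi(x+\zeta)\le F(\Lambda_x)+D(\beta/\zeta^2).$$

*Proof of Theorem 1.* Fix $x\in(0,1)$. We first show that $F(\Lambda_x)\le\varphi(x)$.

Take $G\in C^2[0,1]$ with $G(0)=0$, $G(1)=x$ and $\theta\le G'\le1-\theta$ for some $\theta>0$. Such a function can be chosen with $G(x)$ arbitrarily close to $x$. Put $G_\tau(t)=(1-\tau)xt+\tau G(t)$.

For $0\le l\le m^2$, let $z^l$ be the path inscribed in the graph of $G_{l/m^2}$ with interior vertices above the points

$$j/(2m),\qquad 0<j<2m,\quad j\equiv l\pmod 2.$$

Its widths are at least $\beta=1/(2m)$, and its slopes lie in $[\theta,1-\theta]$. Each interior vertex of $z^{l+1}$ is vertically aligned with the midpoint of an edge of $z^l$. The distance between them is at most $c/m^2$, where $c=1+\|G''\|_\infty/8$.

For large $m$, apply Proposition 5 with $\zeta=2c/(\theta m^2)$ and suitable $|\xi_j|\le\theta$, and delete any unwanted vertices. This gives

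$$F(z^{l+1})\le F(z^l)+D(c'm^3),\qquad c'=\theta^2/(8c^2).$$

Since $F(z^0)=\varphi(x)$ and $D(\gamma)=o(\gamma^{-2/3})$, summing yields

$$F(z^{m^2})\le\varphi(x)+m^2D(c'm^3)=\varphi(x)+o(1).\tag{6}$$

Delete all interior vertices of $z^{m^2}$ except the one whose abscissa is closest to $x$. Let $m\to\infty$, and then let $G(x)\to x$. Continuity gives $F(\Lambda_x)\le\varphi(x)$.

Proposition 6 now gives $\varphi(x+\zeta)\le\varphi(x)+o(\zeta)$ at every $x\in(0,1)$. As $\varphi$ is convex and continuous, it is nonincreasing. This contradicts Lemma 4(4). $\square$

The threshold comes from (6), where $m^2$ steps each cost $D(c'm^3)$.

### 3.4 Tightness: isotonic regression

Let $w$ be a distribution on $[n]\times\{0,1\}$. For $u\in\mathbb R$ and $\tau\in\{0,\dots,n\}$, set

$$R_u(\tau;w)=\sum_{x>\tau}\sum_yw(x,y)(y-u).$$

An arm is a step function $\tau:[0,1]\to\{0,\dots,n\}$ together with a set $S\subseteq[n]\times\{0,1\}$. Its mean reward is

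$$h_w(\tau,S)=\frac34+\frac12\Big(\int_0^1R_u(\tau(u);w)\,du-w(S)\Big)\in[0,1].$$

Let $\mathcal H_n^{\rm iso}=\{h_w\}$, an affine image of a simplex. The integral is the representation of square loss as a mixture of weighted classification losses (Schervish, 1989). The set $S$ lets the learner measure $w(S)$ at a cost proportional to that mass.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $n$ and $\varepsilon\in(0,1]$,*

$$\mathsf{dec}_\varepsilon(\mathcal H_n^{\rm iso})\le C\varepsilon^{4/5}\log^3(2/\varepsilon).$$

*On the other hand, $\mathrm{Reg}^{\rm full}(\mathcal H_n^{\rm iso},T)\ge T/16$ whenever $n\ge2^T$.*

The second claim is the known binary-search obstruction for online isotonic regression (Kotłowski et al., 2016). The new part is the bound on the DEC. Theorems 1 and 7 locate the threshold up to the factor $\log^3(2/\varepsilon)$. We do not decide the boundary case $d(\varepsilon)=C\varepsilon^{4/5}$.

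## 4 Bandit Learnability from the DEC Alone

We now turn to the full estimation term in (1).

### 4.1 A bound on the fractional covering number

**Theorem 8.** *If a convex class satisfies $\mathsf{dec}_\varepsilon(\mathcal H)=O(\varepsilon^{4/3})$, then $\mathsf N_{\rm frac}(\mathcal H,\Delta)\le10/\Delta$ for all $\Delta\in(0,1]$. Hence $C\varepsilon^{4/3}$ certifies bandit learnability for every $C$.*

Such rates occur when optimal arms are themselves informative. For example, $h_\theta(\pi)=\theta\pi-\pi^2/2$ with $\theta,\pi\in[1/2,1]$ has $\mathsf{dec}_\varepsilon\le2\varepsilon^2$. The proof rests on the following fact, proved in Appendix C.

**Lemma 9.** *Under the hypothesis of Theorem 8, every set $\mathcal H_v=\{h\in\mathcal H:V(h)\ge v\}$ is convex.*

*Proof of Theorem 8.* Since $\mathcal H_v$ is convex, the minimax theorem gives a distribution $p_v$ with $\mathbb E_{p_v}h\ge v-\Delta/4$ for all $h\in\mathcal H_v$. Average the $p_v$ over the multiples $v$ of $\Delta/4$ in $[0,1]$. There are at most $5/\Delta$ of them.

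Given $h$, take the largest such $v\le V(h)$. Then $\mathbb E_{p_v}g_h\le\Delta/2$, so $p_v(g_h\le\Delta)\ge1/2$. This bounds $\mathsf N_{\rm frac}$, and (2) gives the last claim. $\square$

### 4.2 Tightness: finding a heavy element

**Theorem 10.** *For every $\rho\in(0,4/3)$ there are constants $C,\Delta_0>0$ and convex classes $\mathcal H_n$ with $\mathsf{dec}_\varepsilon(\mathcal H_n)\le C\varepsilon^\rho$ for all $\varepsilon\in(0,1]$ and $\mathsf N_{\rm frac}(\mathcal H_n,\Delta_0)\ge n$. Hence $C\varepsilon^\rho$ does not certify bandit learnability.*

*Proof.* Fix an integer $q\ge4$ and let $f(t)=(t-3/4)_+^q$. A model is a distribution $w$ on $[n]$. The arms are *bets* $(x,t)\in[n]\times[0,1]$ and *queries* $S\subseteq[n]$, with

$$h_w(x,t)=\tfrac12+f(t)+f'(t)(w_x-t),\qquad h_w(S)=\tfrac12w(S).$$

Thus $V(h_w)=\frac12+f(\max_xw_x)$. If $w$ is the point mass at $x$, only bets on $x$ earn more than $1/2$. So $\mathsf N_{\rm frac}(\mathcal H_n,\Delta_0)\ge n$ for any $\Delta_0<4^{-q}$.

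To bound the DEC, we may assume $6\varepsilon^{1/3}\le1/4$. Given a reference $\bar w$, let $x$ be its heaviest element and put $t=\bar w_x$. Query a uniformly random set with probability $\varepsilon^{4/3}/2$, and otherwise play $(x,t)$.

Let $w$ be feasible and put $\delta=w-\bar w$. Since $\mathbb E_S\,\delta(S)^2\ge\|\delta\|_2^2/4$, we have

$$\|\delta\|_\infty\le6\varepsilon^{1/3},\qquad f'(t)|\delta_x|\le2\varepsilon.$$

Every element other than $x$ has $w$-mass at most $3/4$, so $V(h_w)=\frac12+f(w_x)$. Put $s=(t-3/4)_+$, $r=|\delta_x|$ and $\kappa=(q-2)/(q-1)$. By Taylor's theorem, the gap of the bet is at most a constant depending on $q$ times

$$s^{q-2}r^2+r^q=(s^{q-1}r)^\kappa r^{2-\kappa}+r^q\lesssim\varepsilon^{\frac43-\frac2{3(q-1)}}.$$

Queries add at most $\varepsilon^{4/3}$ to the expected gap. Take $q$ large and apply (2). $\square$

## Appendix A: Technical Tools

*Proof of Lemma 2.* We mix distributions across scales, as Chen et al. (2024) do when comparing the constrained and offset DECs.

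Let $D(\gamma)$ be the least constant for which the inequality holds throughout $\mathfrak H(d)$. It is nonincreasing. Fix $\kappa\in(0,1/8]$. For a suitable $C_\kappa$, every class in $\mathfrak H(d)$ satisfies

$$\mathsf{dec}_\varepsilon+\varepsilon<\omega(\varepsilon):=\kappa\varepsilon^{4/5}+C_\kappa\varepsilon\qquad(0<\varepsilon\le1).$$

Let $\bar h=\mathbb EX$, $\varepsilon=2^{-I}$, and $\varepsilon_i=2^i\varepsilon$ for $0\le i\le I$. Choose $p_i$ nearly attaining the DEC at reference $\bar h$ and radius $\varepsilon_i$. Then $\mathbb E_{p_i}g_{\bar h}\le\omega(\varepsilon_i)$, and

$$\mathbb E_{p_i}(h-\bar h)^2\le\varepsilon_i^2\quad\Longrightarrow\quad V(h)\le V(\bar h)+\omega(\varepsilon_i).\tag{7}$$

Let $p$ mix the $p_i$ with weights proportional to $2^{-i}$. These weights lie in $[2^{-i-1},2^{-i}]$. For large $I$,

$$\mathbb E_pg_{\bar h}\le8\kappa\varepsilon^{4/5}+C_\kappa(I+1)\varepsilon\le9\kappa\varepsilon^{4/5},\qquad\omega(\varepsilon)\le2\kappa\varepsilon^{4/5}.$$

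Given $h$, let $j$ be the least index satisfying the premise of (7). It exists because $\varepsilon_I=1$. Then $V(h)-V(\bar h)\le2^j\omega(\varepsilon)$. If $j\ge1$, failure at $j-1$ gives $\mathbb E_p(h-\bar h)^2\ge2^{j-2}\varepsilon^2$. In either case,

$$V(h)-V(\bar h)\le\omega(\varepsilon)\big(1+4\varepsilon^{-2}\mathbb E_p(h-\bar h)^2\big).$$

Set $h=X$ and take expectations. Since $4\omega(\varepsilon)\varepsilon^{-2}\le\varepsilon^{-6/5}$, we get $D(\varepsilon^{-6/5})\le11\kappa\varepsilon^{4/5}$ for all small dyadic $\varepsilon$. As $\kappa$ was arbitrary, the lemma follows. $\square$

## Appendix B: Proofs from Section 3

### B.1 Proof of Lemma 4

(1) A refinement remains a refinement when two adjacent intervals are merged. If $w$ refines a single edge, the average of $m$ consecutive copies of $w$ refines its division into $m$ equal edges. Apply (S).

(2) Given refinements of two paths, relabel them so that their intervals satisfy $J_1<J_1'<J_2<J_2'<\cdots$. A mixture of the two configurations then refines the same mixture of the paths. This proves convexity. For continuity, adjust the realized and predicted weights within each interval, relabeling first if room is needed, and use that $\Phi$ is Lipschitz.

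(3) Let $w$ refine $z$. Replace each $J_j$ by $K$ consecutive copies, sharing its weights equally among them. The result $w'$ satisfies $\Phi(w')\le\Phi(w)$ by (S).

For each $j$, draw $n$ independent pairs from the $j$-th part of $w'$ and give each weight $b_j/n$. Call the result $\hat w$. Applying (4) for each outcome of the process gives $\mathbb E\,\Phi(\hat w)\le\Phi(w)+e_n$.

With probability at least $1-mn^2/K$, all draws lie in different copies. Whether a draw is realized is independent of its copy. So on this event $\hat w$ has, up to relabeling, the law that defines $U_n(z)$. Let $K\to\infty$ and take the infimum over $w$.

(4) Let $w$ contain only realized pairs, relabeled to avoid the index $1$. Then $\mathbb EV(h_w)\ge\sum_sw_{ss}\mathbb EX_s(\pi^\star)$. By (5), $\Phi(w)$ exceeds the value of $\Phi$ at a single predicted pair by at least $\Delta$. That value is at least $\varphi(0)$. $\square$

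### B.2 Proof of Proposition 5

We use parameters $n$, $K\ge n$ and $k$, with $k$ a power of two. Limits are taken in the order $N,k,K,n\to\infty$.

Lay out $2mK$ consecutive blocks of $k$ slots. Index them lexicographically by $(j,i,\pm)$, where $j\in[m]$, $i\in[K]$, and $+$ precedes $-$. For a block $B$, put

$$A_B=\frac1k\sum_{s\in B}X_{2s},\qquad M_B=\frac1k\sum_{s\in B}\mathbb E[X_{2s}\mid\mathcal F_{2s-1}].$$

Define

$$Z_j(i)=\frac12\sum_\pm\Big[(a_j\pm\xi_j)A_{(j,i,\pm)}+(1-a_j\mp\xi_j)M_{(j,i,\pm)}\Big].$$

For each outcome of the process, apply Lemma 3 to $Z_j(i_j)$, where the $i_j$ are independent and uniform on $[K]$. Then average over outcomes.

**The left side.** For fixed $(i_j)$, the argument of $V$ is $h_w$ for a configuration $w$. Cut its indices between the blocks $(j,i_j,+)$ and $(j,i_j,-)$ for every $j$. This shows that $w$ refines a path whose $j$-th interior vertex is the starting point of edge $j$ of $z$ plus

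$$(b_j-\zeta)\Big[\frac{i_j-1}K(1,a_j)+\frac1{2K}(1,a_j+\xi_j)\Big]+\frac\zeta2(1,a_j+\xi_j).$$

The mean of this vector is $\frac{b_j}2(1,a_j)+(0,\zeta\xi_j/2)+O(1/K)$. By Lemma 4(2), the limit in $N$ of the left side is at least $F(z')-o(1)$ as $K\to\infty$, uniformly in $k$.

**The right side.** Fix an outcome and tilts $\rho_j$. For each $j$, make $n$ independent draws as follows. Choose $i$ with probability $\rho_j(i)/K$, and choose a fair sign. In the block $B=(j,i,\pm)$, select $A_B$ with probability $a_j\pm\xi_j$, and $M_B$ otherwise.

For the resulting sample $\sigma$, let $Y(\sigma)$ be the value of $V$ at the mixture that gives weight $b_j/n$ to each selection for edge $j$. By Jensen's inequality,

$$V\Big(\sum_jb_j\mathbb E[\rho_jZ_j]\Big)\le\mathbb E_\sigma Y(\sigma).$$

Call $\sigma$ *separated* if, for each $j$, its indices $i$ are distinct. This fails with probability at most $mn^2/K$. The *pattern* of a separated sample is its sequence of letters $A,M$, read from left to right.

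Each letter is independent of its index $i$, and equals $A$ with probability $a_j$. So, given separation, the pattern has the law $\nu$ used to define $U_n(z)$, whatever the tilts are.

Fix a separated sample $\sigma_\ell$ for each pattern $\ell$. Let $\Xi$ be the largest value of $|Y(\sigma)-Y(\sigma')|$ over separated samples with the same pattern. Then

$$\sup_\rho V\Big(\sum_jb_j\mathbb E[\rho_jZ_j]\Big)\le\sum_\ell\nu(\ell)Y(\sigma_\ell)+\frac{mn^2}K+\Xi.$$

Average over outcomes and let $N\to\infty$. By (S), replacing each block by a single slot can only increase the first term. That term is therefore at most $U_n(z)\le F(z)+e_n$.

**The error $\Xi$.** It remains to show that $\lim_k\limsup_N\mathbb E\,\Xi=0$.

Fix a pattern, and place its letters, with their weights, on any increasing sequence of blocks. The corresponding value $Y$ has a limit $s_k=\lim_N\mathbb EY^2$ that does not depend on the placement. By (S), $s_k$ is nonincreasing along powers of two.

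Suppose that two placements, with values $Y$ and $Y'$, differ in one block. Let $Y''$ be the value when that letter is averaged over both blocks. Then $Y+Y'\ge2Y''\ge0$. Doubling the other blocks as well shows, by (S), that $\lim_N\mathbb E(Y'')^2\ge s_{2k}$. Hence

$$\limsup_N\mathbb E(Y-Y')^2\le4(s_k-s_{2k})\longrightarrow0\qquad(k\to\infty).$$

Any two increasing placements are joined by at most $2mn$ such moves, through the leftmost placement. The number of placements does not depend on $k$. This proves the claim, and the proposition follows. $\square$

### B.3 Proof of Proposition 6

**The background.** Fix $n$ and $\eta\in(0,1)$, and let $K\ge n/\eta$ be a multiple of $n$. Put

$$s_i=n+1+2i\quad(i\ge0),\qquad P=\frac1n\sum_{s\le n}X_s,\qquad\Psi(h)=V\big(xP+(1-x)h\big).$$

Let $Q_k$ be the configuration with weight $x/n$ on each $(s,s)$, $s\le n$, and weight $(1-x)/k$ on each $(s_0,s_i)$, $1\le i\le k$.

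By conditional Jensen, replacing every $(s_0,s_i)$ by $(s_i-1,s_i)$ cannot decrease $\Phi$. If $n$ divides $k$, the result is an average of relabelings of the configuration that defines $U_n(\Lambda_x)$. Thus

$$\Phi(Q_k)\le F(\Lambda_x)+e_n\qquad\text{when }n\mid k.\tag{8}$$

By (S), $\Phi_2(Q_{K^l})$ is nonincreasing in $l$. Choose $l_0\ge1$ so that it varies by at most $\eta$ over $l\ge l_0$. Put $L=\lceil1/\eta\rceil$ and $R=K^{l_0+L}$. The *level-$l$ blocks* are the consecutive intervals of length $K^l$ that partition $[R]$.

**The spike.** Given $\mathcal F_{s_0}$, a *draw* consists of a continuation of the process from its conditional law, and an independent uniform index in $[R]$. Let $Z^l$ be the average of $X_{s_i}$ along this continuation, over the level-$l$ block containing the index. Write $\mathbb E_0$ for expectation given $\mathcal F_{s_0}$. The mean $\bar M=\mathbb E_0Z^l$ does not depend on $l$.

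Take $n$ conditionally independent draws, and let $Y^l$ be $\Psi$ of the average of their $Z^l$. Given the continuations and the level-$(l+1)$ blocks, the conditional mean of $Y^l$ is at least $Y^{l+1}\ge0$. Therefore

$$\mathbb E(Y^l-Y^{l+1})^2\le\mathbb E(Y^l)^2-\mathbb E(Y^{l+1})^2.$$

The right side telescopes, so some $l\in[l_0,l_0+L)$ has $\mathbb E(Y^l-Y^{l+1})^2\le\eta$. Passing to a subsequence in $N$, we may fix this $l$. Write $Y=Y^l$ and $Z=Z^l$.

**Predictability.** If a draw has level-$l$ block $\{i_0+1,\dots,i_0+K^l\}$, let $\mathcal P$ denote the information consisting of that block and the history $\mathcal F_{s_{i_0}}$ of its continuation.

Define $Y'$ like $Y$, after replacing each draw's block by its cyclic predecessor within the parent block. The pairs $(Y',Y^{l+1})$ and $(Y,Y^{l+1})$ have the same law, so $\mathbb E|Y-Y'|\le2\sqrt\eta$.

Now reset $Y'$ to zero if some draw's block is the first in its parent. This has probability at most $n/K\le\eta$. The resulting $Y'$ depends only on the $\mathcal P$-information of the $n$ draws, and

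$$\mathbb E|Y-Y'|\le3\sqrt\eta.\tag{9}$$

**Tilts.** Condition on $\mathcal F_{s_0}$. Let $\rho$ be a tilt of one draw, and put $\rho'=\mathbb E_0[\rho\mid\mathcal P]$. Write $\mathbb E_\rho$ for expectation when all $n$ draws are independently tilted by $\rho$. Then $\mathbb E_\rho Y'=\mathbb E_{\rho'}Y'$, and both product densities are at most $2^n$. By Jensen's inequality and (4),

$$\begin{aligned}\Psi(\mathbb E_0[\rho Z])\le\mathbb E_\rho Y&\le\mathbb E_{\rho'}Y+2^{n+1}\mathbb E_0|Y-Y'|\\&\le\Psi(\mathbb E_0[\rho'Z])+e_n+2^{n+1}\mathbb E_0|Y-Y'|.\end{aligned}$$

Put $W=\Psi(\mathbb E_0[Z\mid\mathcal P])$ and $W_0=\Psi(\bar M)$. Since $\rho'$ is $\mathcal P$-measurable, convexity gives

$$\Psi(\mathbb E_0[\rho'Z])\le\mathbb E_0[\rho'W]\le W_0+2\,\mathbb E_0|W-W_0|.$$

Also $\mathbb E_0W\ge W_0\ge0$, so

$$\limsup_N\mathbb E(W-W_0)^2\le\lim_N(\mathbb EW^2-\mathbb EW_0^2)=\Phi_2(Q_{K^l})-\Phi_2(Q_R)\le\eta.$$

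Finally, $\mathbb EW_0\to\Phi(Q_R)$. Combining these bounds with (8) and (9),

$$\limsup_N\mathbb E\sup_\rho\Psi(\mathbb E_0[\rho Z])\le F(\Lambda_x)+2e_n+(2+3\cdot2^{n+1})\sqrt\eta.\tag{10}$$

**Conclusion.** Conditionally on $\mathcal F_{s_0}$, apply Lemma 3 to $P$ and $Z$, with weights $x$ and $1-x$. After averaging, the left side is

$$\mathbb E\,V\big(xP+(1-x-\zeta)\bar M+\zeta Z\big).$$

This is an average, over blocks, of terms $\mathbb EV(h_w)$ in which $w$ has realized weight $x+\zeta$. Its limit is therefore at least $\varphi(x+\zeta)$. Bound the right side by (10), and let $\eta\to0$ and then $n\to\infty$. $\square$

### B.4 Proof of Theorem 7

**Online regret.** The adversary runs a binary search in $[n]$. At the current midpoint $x_t$ it draws a fair label $y_t$ and plays the point mass at $(x_t,y_t)$. It continues to the left if $y_t=1$, and to the right otherwise.

Some constant threshold separates the labels. Its integral term has mean $1/4$ per round. The learner's has mean at most $\int_0^1(1/2-u)_+du=1/8$. The expected regret is thus at least $T/16$.

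**Testing an interval.** For the DEC, fix a reference $\bar w$. Let $\eta$ be the power of two with $\eta\le\varepsilon^{4/5}<2\eta$, and put $L=\log(2/\varepsilon)$. For $I\subseteq[n]$, write $\bar w(I)$ for its marginal mass.

We claim that each interval $J$ admits a random set $S\subseteq J\times\{0,1\}$ with the following property. For every $w$, with $\delta=w-\bar w$, every subinterval $I\subseteq J$ and each label $y$,

$$|\delta(I\times\{y\})|\le2\eta+C_1L\big(\mathbb E\,\delta(S)^2\big)^{1/2},\tag{11}$$

where $C_1$ is an absolute constant.

Cut $J$ greedily into $O(1/\eta)$ cells, each a single point or an interval of $\bar w$-mass at most $\eta$. Build a dyadic hierarchy on these cells, with $O(L)$ levels. Choose a level and a label $y$ uniformly. Include $Q\times\{y\}$ in $S$ with probability $1/2$, independently for each set $Q$ at that level. Then

$$\mathbb E\,\delta(S)^2\gtrsim L^{-1}\sum_{Q,y}\delta(Q\times\{y\})^2,$$

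where the sum covers all levels.

An interval $I$ is a disjoint union of $O(L)$ dyadic sets and proper parts of at most two cells. For a proper part $I'$ of a cell $Q$, we have $-\eta\le\delta(I'\times\{y\})\le\delta(Q\times\{y\})+\eta$. Cauchy–Schwarz now gives (11).

**The distribution.** Let $\bar\tau(u)$ be the least maximizer of $R_u(\cdot\,;\bar w)$. Let $I(u,\tau)$ be the interval of points on which the thresholds $\tau$ and $\bar\tau(u)$ disagree, and put

$$\Gamma(u,\tau)=R_u(\bar\tau(u);\bar w)-R_u(\tau;\bar w)\ge0.$$

For $r\in\{\eta,2\eta,4\eta,\dots,1\}$, let $J(u,r)$ be the union of those $I(u,\tau)$ with $\bar w$-mass at most $r$. It is an interval of mass at most $2r$. Let $S_{u,r}$ be its random test set.

For each $r$, with probability $\eta/(4r)$, draw $u$ uniformly from $[0,1]$ and play $(\bar\tau,S_{u,r})$. Otherwise, with probability at least $1/2$, play $(\bar\tau,\emptyset)$. This distribution $p$ satisfies $\mathbb E_p\bar w(S)\lesssim L\eta$.

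Let $w$ be feasible. We have $(h_w-h_{\bar w})(\bar\tau,S)=(a-\delta(S))/2$ for a number $a$ that does not depend on $S$. The plays with $S=\emptyset$ give $a^2\le8\varepsilon^2$, and hence $\mathbb E_p\delta(S)^2\le24\varepsilon^2$.

Put $A_r(u)=2C_1L(\mathbb E\,\delta(S_{u,r})^2)^{1/2}$. It follows that

$$\mathbb E_pw(S)\lesssim L\eta,\qquad\int_0^1A_r(u)^2du\lesssim L^2r\eta^{3/2}.\tag{12}$$

**The expected gap.** By the definition of the class,

$$2\,\mathbb E_pg_{h_w}=\mathbb E_pw(S)+\int_0^1\max_\tau\big[R_u(\tau;w)-R_u(\bar\tau(u);w)\big]du.$$

Assign each pair $(u,\tau)$ to the least $r$ with $\bar w(I(u,\tau))\le r$. By (11), the bracket is at most $4\eta+A_r(u)-\Gamma(u,\tau)$. We bound the integrated positive part of $A_r-\Gamma$ for each $r$ separately. For $r=\eta$ it is $O(L\eta)$, by (12).

For $r>\eta$, let $E_r$ be the set of $u$ for which some pair assigned to $r$ has $\Gamma(u,\tau)\le r\sqrt\eta$. The function $v(u)=\max_\tau R_u(\tau;\bar w)$ is convex on $\mathbb R$, with slopes in $[-1,0]$. At $u\in E_r$, the affine minorants given by $\tau$ and $\bar\tau(u)$ have slopes differing by more than $r/2$. Hence

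$$v(u+4\sqrt\eta)+v(u-4\sqrt\eta)-2v(u)\ge2r\sqrt\eta-\Gamma(u,\tau)\ge r\sqrt\eta.$$

The left side is nonnegative for all $u$ and has integral at most $16\eta$. So $|E_r|\le16\sqrt\eta/r$.

By Cauchy–Schwarz and (12), $\int_{E_r}A_r\lesssim L\eta$. Outside $E_r$,

$$(A_r-\Gamma)_+\le(A_r-r\sqrt\eta)_+\le\frac{A_r^2}{r\sqrt\eta},$$

whose integral is $O(L^2\eta)$. Summing over the $O(L)$ values of $r$ gives $\mathbb E_pg_{h_w}\lesssim L^3\eta$. $\square$

## Appendix C: Proofs from Section 4

*Proof of Lemma 9.* Choose $C$ with $\mathsf{dec}_\varepsilon<C\varepsilon^{4/3}$ for all $\varepsilon\in(0,1]$. Suppose that some $\mathcal H_v$ is not convex. Then $\mathcal H$ contains a segment $h_s=h_0+su$, $s\in[0,1]$, on which the convex function $\psi(s)=V(h_s)$ falls strictly below both endpoint values. Note that $|u|\le1$.

**A bound on second differences.** Put $\eta=C\varepsilon^{4/3}$. At reference $h_s$, the DEC provides a distribution $p$ under which every feasible model has expected gap at most $\eta$. In particular, $\mathbb E_pg_{h_s}\le\eta$. If $s\pm\delta\in[0,1]$ and $\delta^2\mathbb E_pu^2\le\varepsilon^2$, then

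$$\psi(s+\delta)+\psi(s-\delta)-2\psi(s)=\mathbb E_p\big[g_{h_{s+\delta}}+g_{h_{s-\delta}}-2g_{h_s}\big]\le2\eta.\tag{13}$$

Taking $\delta=\varepsilon\to0$ shows that $\psi$ has no kink. So $\psi'$ is continuous on $(0,1)$, and it takes both signs.

**An interval with small slope.** For large $i$, the set $J_i=\{s:|\psi'(s)|\le2^{-i}\}$ is a compact interval in $(0,1)$, and $J_i\setminus J_{i+1}$ has two components. Let $I_i$ be the shorter one, of length $\ell_i>0$. Since $\sum_i\ell_i\le1$, we have $\ell_i\to0$, and $\ell_i\le\ell_{i-1}$ for infinitely many $i$.

Fix such an $i$ and write $y=2^{-i}$, $\ell=\ell_i$. The derivative increases by $y/2$ across $I_i$. Every point within distance $\ell$ of $I_i$ lies in $J_{i-1}$, where $|\psi'|\le2y$.

**Informative arms are costly there.** Let $I'$ be the $\ell/2$-neighborhood of $I_i$, and take $s\in I'$. Every arm satisfies $h_{s\pm\ell/2}(\pi)\le\psi(s)+y\ell$. Thus $|u(\pi)|\le2y+2g_{h_s}(\pi)/\ell$, and since $|u|\le1$,

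$$u(\pi)^2\le8y^2+4g_{h_s}(\pi)/\ell.$$

Choose

$$\varepsilon=\min\{2y\ell,\ (y^2\ell/C)^{3/4}\},\qquad\delta=\varepsilon/(4y).$$

Then $\delta\le\ell/2$ and $\eta\le y^2\ell$, so $\mathbb E_pu^2\le12y^2$. Hence (13) holds at every $s\in I'$.

The left side of (13) equals $\int(\delta-|t-s|)_+\,d\psi'(t)$. Integrating over $s\in I'$ gives $\delta^2y/2\le4\ell\eta$, which is equivalent to

$$\varepsilon^{2/3}\le128\,Cy\ell.$$

But $\varepsilon^{2/3}=\min\{(2y\ell)^{2/3},\ y\sqrt{\ell/C}\}$, and both terms exceed $128\,Cy\ell$ once $\ell$ is small. This is a contradiction. $\square$
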